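# Exact Limits of Wide Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a two-layer autoencoder of any width $p$ can denoise a Gaussian mixture in dimension $d$ whose clusters have different covariances. For centered isotropic clusters we give a closed formula for the smallest mean-squared error over all weights and all activation functions. It is exact for $p\le d$, and exact up to an additive constant for every $p$. The optimum is attained by a tied-weight autoencoder with an explicit activation. Its population loss has no bad local minimum, and empirical risk minimization approaches the optimum with $O(d)$ samples. For general, macroscopically distinct covariances we prove that the error exceeds that of the oracle denoiser by $\Theta(d^2/p)$ at every polynomial width $p\ge d$. A bounded excess therefore takes order $d^2$ hidden units, whereas $O(d)$ units in two hidden layers make it exponentially small.

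## Introduction

Denoising autoencoders (DAEs) [2] are the simplest neural denoisers, and the simplest models of the networks inside diffusion models [3, 4]. Cui and Zdeborová [1] used the replica method to compute the test error of a two-layer DAE with tied weights and a skip connection, trained on a Gaussian mixture. Their network has a bounded number of hidden units. This suits two clusters with the same isotropic covariance, for which the optimal denoiser is a rescaling plus a single non-linear unit.

The situation changes when the covariances differ, as they do between the classes of real data. The optimal denoiser must then recognize the cluster and apply that cluster's linear filter. Non-linearity becomes worth $\Theta(d)$ in mean-squared error (MSE), and a narrow network collects a vanishing fraction of this gain. We ask how much of it a wide network can collect, with which weights and activation, and whether training finds them.

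### Main contributions

- For isotropic clusters we compute the optimal MSE at every width, over all two-layer networks (Theorem 2.2). The weights may be untied and arbitrarily large, and each unit may have its own activation. We also obtain the exact leading constant in each range $d^m\ll p\ll d^{m+1}$ (Theorem 2.3).
- The optimum is attained by the tied architecture of [1] with an explicit activation. Every second-order stationary point of its population loss is optimal up to $O(1)$, at every width (Theorem 2.4). Empirical risk minimization approaches the same curve (Corollary 2.5).
- For arbitrary bounded covariances and bounded means we prove a lower bound of order $\|\Sigma_k-\Sigma_l\|_*^2/(p+d)$ on the excess error. For macroscopically distinct covariances its order is tight, and one more hidden layer removes it (Theorem 3.2). This is a depth separation on the standard data model of the field, with no restriction on weights or activations.

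### Related works

*Theory of autoencoders* – Sharp analyses of non-linear autoencoders mostly concern bounded width [1, 5, 6, 7, 8]. Results for wide denoisers concern frozen features [9, 10].

The closest work is that of Shevchenko, Kögler, Hassani and Mondelli [11], continued in [12]. They solve one-bit compression of a Gaussian source at extensive width. Their curve has the same shape as our two-cluster formula (9), and their lower bound rests on an inequality of the trace–rank type that we also use (see [13, 14]). In their problem the activation is prescribed and the non-linearity is a handicap. Here it is the only source of gain, it is optimized unit by unit, and a single network must serve several Gaussian measures. Comparing one network across these measures is the main new step.

*Depth separation* – Separations between one and two hidden layers are known for specially built oscillating functions [15, 16]; see [17] for their limits. Dogariu and Bruna [18] construct distributions whose scores shallow networks cannot approximate to accuracy $\varepsilon$ below width $d^{c\varepsilon^{-4/3}}$. At fixed accuracy our separation is only polynomial. In exchange it holds for ordinary Gaussian mixtures and is two-sided. The rate $1/p$ is that of Maurey's sampling argument [19]. The link between two-layer networks and tensor rank is used in [20].

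*Landscapes* – Linear autoencoders have no spurious local minima [21], and [1] asks for a non-linear counterpart. Our proof adapts ideas from the study of frame potentials [22] and of low-rank semidefinite programs [23].

## 1. Setting

**Data model.** As in [1], a clean point and its noisy version are

$$x\sim\sum_{k=1}^K\rho_k\,\mathcal N(\mu_k,\Sigma_k),\qquad \tilde x=\sqrt{1-\Delta}\,x+\sqrt\Delta\,\xi,\qquad \xi\sim\mathcal N(0,I_d).$$

Here $K\ge2$, all $\rho_k>0$, $\Delta\in(0,1)$ and $d\ge2$. In cluster $k$ the input has law $\mathcal N(\tilde\mu_k,S_k)$, with $\tilde\mu_k=\sqrt{1-\Delta}\,\mu_k$ and $S_k=(1-\Delta)\Sigma_k+\Delta I$. We write $\mathbb E_k$ for expectation in cluster $k$.

**DAE model.** Let $\mathcal F_p$ be the set of all maps

$$f(\tilde x)=v_0+B\tilde x+\sum_{j=1}^p v_j\,\sigma_j(w_j^\top\tilde x).\tag{1}$$

The vectors $v_j,w_j\in\mathbb R^d$ and the skip matrix $B$ are arbitrary. The functions $\sigma_j$ are also arbitrary, provided that $\sigma_j(w_j^\top\tilde x)$ is square integrable. Biases are absorbed in the $\sigma_j$. The *tied DAE* of [1] is the special case

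$$f_{b,W}(\tilde x)=b\,\tilde x+W^\top\sigma(W\tilde x),\qquad W\in\mathbb R^{p\times d}.\tag{2}$$

Our $W$ is the matrix $w/\sqrt d$ of [1].

**Learning metrics.** Let $\mathrm{mse}_f=\mathbb E\|x-f(\tilde x)\|^2$, and let $\mathrm{mse}^\star$ be its minimum over all functions, that is, the error of the oracle denoiser. If the label $k$ were also given, the best estimate would be

$$t_k(\tilde x)=\mu_k+A_k(\tilde x-\tilde\mu_k),\qquad A_k=\frac{I-\Delta S_k^{-1}}{\sqrt{1-\Delta}},$$

with error $\mathrm{mse}_{\rm lab}=\Delta\sum_k\rho_k\operatorname{Tr}(\Sigma_kS_k^{-1})$. We study

$$\mathrm{exc}(f)=\mathrm{mse}_f-\mathrm{mse}_{\rm lab}=\sum_k\rho_k\,\mathbb E_k\|f-t_k\|^2,\qquad \mathrm{exc}_p=\inf_{f\in\mathcal F_p}\mathrm{exc}(f).\tag{3}$$

When the covariances are macroscopically distinct, $\mathrm{mse}^\star-\mathrm{mse}_{\rm lab}$ is exponentially small in $d$ (Theorem 3.2(iii)). So (3) also measures the distance to the oracle. A lower bound on $\mathrm{exc}_p$ applies to every training algorithm and every sample size.

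**High-dimensional limit.** We set $\kappa=p/d$. Most statements hold for all $d$ and $p$. Constants $c,C>0$ depend only on $K$, $\rho$, $\Delta$ and the parameters of the assumption in force, never on $d$, $p$ or the network. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 2. Exact formulae for wide DAEs

**Assumption 2.1.** We have $\mu_k=0$ and $\Sigma_k=\gamma_kI$, with fixed distinct $\gamma_k\ge0$.

These are Gaussian scale mixtures, a classical prior in image denoising [24]. In this case $S_k=s_kI$ and $A_k=a_kI$, where

$$s_k=(1-\Delta)\gamma_k+\Delta,\qquad a_k=\frac{1-\Delta/s_k}{\sqrt{1-\Delta}}.$$

Put $\bar s=\sum_k\rho_ks_k$ and $b_\circ=\sum_k\rho_ks_ka_k/\bar s>0$. The number $b_\circ$ is the best scalar rescaling, and equals the skip strength found in [1].

The answer is expressed through a one-dimensional problem. Draw $k\sim\rho$ and then $u\sim\mathcal N(0,s_k)$, and let $\pi_k(u)$ be the posterior probability of $k$ given $u$. Define $\psi(u),y\in\mathbb R^K$ and a $K\times K$ matrix $\Gamma$ by

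$$\psi_k(u)=\frac{u\,\pi_k(u)}{\sqrt{\rho_ks_k}},\qquad y_k=\sqrt{\rho_ks_k}\,a_k,\qquad \Gamma=\mathbb E\big[\psi(u)\psi(u)^\top\big].\tag{4}$$

We show in Appendix A that $0\prec\Gamma\preceq I$. For $\kappa\ge1$ set

$$\mathcal E(\kappa)=y^\top(I-\Gamma)\big(I+(\kappa-1)\Gamma\big)^{-1}y,\qquad \phi_\kappa(u)=\kappa\,\psi(u)^\top\big(I+(\kappa-1)\Gamma\big)^{-1}y.\tag{5}$$

For $\kappa\le1$ set

$$\mathcal E(\kappa)=(1-\kappa)\,\mathcal E(0)+\kappa\,\mathcal E(1),\qquad \mathcal E(0)=\sum_k\rho_ks_k(a_k-b_\circ)^2.\tag{6}$$

**Theorem 2.2 (Optimal error at every width).** *Under Assumption 2.1, for all $d$ and $p$,*

$$d\,\mathcal E(p/d)\;\le\;\mathrm{exc}_p\;\le\;d\,\mathcal E(p/d)+C.$$

*The left inequality is an equality when $p\le d$. The upper bound is attained by a tied DAE (2) with rows of unit norm and*

$$\big(b,\sigma(u)\big)=\begin{cases}\big(b_\circ,\ \phi_1(u)-b_\circ u\big),&p\le d,\\ \big(0,\ \phi_\kappa(u)/\kappa\big),&p>d.\end{cases}\tag{7}$$

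For $p\le d$ the best network denoises $p$ orthogonal coordinates one at a time. For $p>d$ it averages such estimates over a tight frame.

The constant $C$ becomes significant once $p$ reaches $d^2$. The next result follows the curve beyond that point. Let $h_n$ be the orthonormal Hermite polynomials. For $m\ge1$, let $\Gamma_m$ be the Gram matrix in $L^2(u)$ of the $Km$ functions

$$\psi_{k,r}(u)=\rho_k^{-1/2}\,\pi_k(u)\,h_{2r+1}(u/\sqrt{s_k}),\qquad 1\le k\le K,\quad 0\le r<m.$$

Let $\bar y$ have entries $y_k$ for $r=0$ and zero entries otherwise. Define

$$\mathcal C_m=\bar y^\top\Gamma_m^{-1}\bar y-\|y\|^2.\tag{8}$$

**Theorem 2.3 (Polynomial widths).** *Under Assumption 2.1, if $d\to\infty$ with $p/d^m\to\infty$ and $p/d^{m+1}\to0$, then*

$$\mathrm{exc}_p=\big(\mathcal C_m+o(1)\big)\,\frac{d^2}{p}.$$

*This is again attained by a tied DAE. Moreover $0<\mathcal C_1\le\mathcal C_2\le\cdots$ and $\mathcal C_m\to\infty$.*

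The loss of the network (7) is not convex in $W$. Its local minima are nevertheless nearly as good as the best network in all of $\mathcal F_p$.

**Theorem 2.4 (Benign landscape).** *Under Assumption 2.1, fix $b$ and $\sigma$ as in (7). View $\mathrm{exc}(f_{b,W})$ as a function on the manifold of matrices with rows of unit norm. At every point with zero gradient and positive semidefinite Hessian,*

$$\mathrm{exc}(f_{b,W})\le d\,\mathcal E(p/d)+C.$$

*If $p\le d$, every such point is a global minimizer over $\mathcal F_p$.*

We now return to the training procedure of [1], with $n=\lfloor\alpha d\rfloor$ samples and one noise realization per sample. Cluster means of bounded norm are allowed.

**Corollary 2.5 (Empirical risk minimization).** *Let $\Sigma_k$ be as in Assumption 2.1, and let $\|\mu_k\|\le L$. Fix $\kappa>0$, $\lambda\ge0$ and $R\ge\max(1,\sqrt\kappa,b_\circ)$. Take $p=\lfloor\kappa d\rfloor$ and $\sigma$ as in (7). Let $\hat f$ minimize*

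$$\sum_{\nu=1}^n\|x^\nu-f_{b,W}(\tilde x^\nu)\|^2+\tfrac{\lambda d}{2}\|W\|_F^2\quad\text{over } |b|\le R,\ \|W\|\le R.$$

*For every $\alpha\ge2$, with probability tending to one as $d\to\infty$,*

$$\big|\,\mathrm{exc}(\hat f)/d-\mathcal E(\kappa)\,\big|\le C\sqrt{(\log\alpha)/\alpha}.$$

*Here $C$ may also depend on $\kappa,\lambda,R,L$.*

**Example 1: Two clusters.** For $K=2$ the eigenvalues of $\Gamma$ are $1$ and

$$J=1-\Big(\frac1{\rho_1s_1}+\frac1{\rho_2s_2}\Big)\,\mathbb E\big[u^2\pi_1(u)\pi_2(u)\big].$$

Formulae (5) and (6) become

$$\frac{\mathcal E(\kappa)}{\mathcal E(0)}=\begin{cases}1-\kappa J,&\kappa\le1,\\[1mm] \dfrac{1-J}{1-J+\kappa J},&\kappa\ge1.\end{cases}\tag{9}$$

The curve has a kink at $p=d$, where the value of one more unit drops by the factor $1-J$.

**Example 2: Low-dimensional data and unknown noise.** Suppose that $\mu_k=0$ and $\Sigma_k=\gamma_kP$, where $P$ is an orthogonal projector of rank $d_0\ge2$. For $p\ge d_0$, Theorem 2.2 holds with $d_0$ in place of $d$. For the lower bound, condition on the independent noise $(I-P)\tilde x$ and project the output by $P$. For the upper bound, place the rows of $W$ in the range of $P$ and use $b=0$.

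The proof of Theorem 2.2 uses only the numbers $(s_k,a_k)$. It therefore also covers a noise level that depends on $k$ and is hidden from the network, provided that the $s_k$ are distinct.

## 3. The role of depth and of the other design choices

**General covariances.** We now drop isotropy. The covariances need not commute.

**Assumption 3.1.** We have $\|\mu_k\|\le L$ and $\|\Sigma_k\|\le L$ for all $k$.

**Theorem 3.2 (Width law and depth separation).** *Let Assumption 3.1 hold.*

*(i) For all $d$ and $p$,*

$$\mathrm{exc}_p\;\ge\;c\,\max_{k,l}\frac{\|\Sigma_k-\Sigma_l\|_*^2}{p+d}.$$

*Suppose in addition that $\|\Sigma_k-\Sigma_l\|_*\ge\eta d$ for all $k\ne l$, and let the constants depend on $\eta>0$.*

*(ii) For every integer $M\ge1$ there is a constant $C_M$ such that $\mathrm{exc}_p\le C_M\,d^2/p$ whenever $d\le p\le d^M$.*

*(iii) Some network with two hidden layers and at most $(K+2)d+K$ hidden units has $\mathrm{exc}\le Ce^{-cd}$. In particular, $0\le\mathrm{mse}^\star-\mathrm{mse}_{\rm lab}\le Ce^{-cd}$.*

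One hidden layer thus needs $\Theta(d^2/\varepsilon)$ units to come within a constant $\varepsilon$ of the oracle. It needs exponentially many units to match the network in (iii).

By Tweedie's formula, the squared error of the score associated with $f$ is $(1-\Delta)\Delta^{-2}(\mathrm{mse}_f-\mathrm{mse}^\star)$. Standard guarantees for diffusion sampling ask for this quantity to be small [25]. On these mixtures a two-layer denoiser can meet that requirement only with order $d^2$ units or more.

**Large weights and gates.** Allowing unbounded weights is not a formality. For all reals $a$ and $g\ne0$,

$$(a+\Lambda g)_+-(\Lambda g)_+\longrightarrow a\,\mathbf 1\{g>0\}\quad(\Lambda\to\infty),\tag{10}$$

and the left side is bounded by $|a|$. So $d+1$ nearly parallel ReLU units can switch a whole linear filter on and off according to one linear statistic. Two clusters with distant means can be denoised in this way, which is why Assumption 3.1 bounds the means.

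Theorem 3.2(i) shows that no such cancellation changes the order of the error when the means are bounded. It also covers gated units $v\,(w'^\top\tilde x)\,\sigma(w^\top\tilde x)$ with $\sigma$ continuous and of polynomial growth. Indeed, each of them is an $L^2$ limit of two ordinary units whose activation is a primitive of $\sigma$.

**Tying, skip connection and activation.** Under Assumption 2.1, Theorem 2.2 shows that untying the weights gains at most $O(1)$, and nothing for $p\le d$. The other two choices matter more.

**Corollary 3.3.** *Let Assumption 2.1 hold.*

*(i) Imposing $B=0$ in (1) raises $\mathrm{exc}_p$ by exactly $(d-p)\,b_\circ^2\bar s$ if $p\le d$, and by at most $C$ if $p>d$.*

*(ii) Let $\sigma$ be odd, with $\sigma(u)/u$ nonincreasing on $(0,\infty)$, as for $\tanh$. Then $\mathrm{exc}(f_{b,W})\ge d\,\mathcal E(0)$ for every $p$, $b$ and $W$.*

The coefficient $b_\circ^2\bar s$ is the gap per dimension between the bottleneck network and the full DAE found in [1]. Part (i) shows that this gap closes linearly in the width and disappears at $p=d$. Part (ii) shows that a tied $\tanh$ network never beats a plain rescaling on these data, however wide it is. A useful activation must shrink small inputs more than large ones, and $\tanh$ does the opposite.

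## Conclusion

For Gaussian mixtures with different covariances, the excess error of the best two-layer denoiser is $\Theta(d^2/p)$ at polynomial widths $p\ge d$. For isotropic clusters we have found the optimal error, weights and activation in closed form, and shown that the population landscape is benign.

Three questions remain open. For general covariances we have the order of the error but not its constant. Theorem 2.4 concerns the population loss with normalized rows, and not the empirical loss. Finally, Corollary 2.5 becomes exact only as $\alpha\to\infty$, so the learning curve at fixed $\alpha$ and extensive width is still unknown.

## Appendix A. Proof of Theorems 2.2 and 2.3

Throughout the appendices, $G$ is a standard normal variable.

### A.1 A rank inequality

Let $X\sim\mathcal N(0,I_d)$ and $g(X)=\sum_{j\le p}v_j\sigma_j(w_j^\top X)$ with unit vectors $w_j$. Put

$$\hat\sigma_j(n)=\mathbb E[\sigma_j(G)h_n(G)],\qquad g_n=\sum_j\hat\sigma_j(n)\,v_j\,h_n(w_j^\top X).$$

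For unit vectors $w,w'$ we have

$$\mathbb E[h_n(w^\top X)h_{n'}(w'^\top X)]=\delta_{nn'}\,(w^\top w')^n.\tag{11}$$

Hence $g=\sum_ng_n$ is an orthogonal decomposition, and $g_n$ is orthogonal to all affine maps when $n\ge2$.

**Lemma A.1.** *For $r\ge0$ and any $d\times d$ matrices $H$ and $E$,*

$$\Big|\sum_j\hat\sigma_j(2r+1)\,(v_j^\top Hw_j)\,(w_j^\top Ew_j)^r\Big|\le\|H\|\,\|E\|^r\sqrt{\min(p,d^{r+1})}\;\|g_{2r+1}\|_{L^2}.$$

*Proof.* Consider the square matrix of size $d^{r+1}$

$$F=\sum_j\hat\sigma_j(2r+1)\,\big(v_j\otimes w_j^{\otimes r}\big)\big(w_j^{\otimes(r+1)}\big)^\top.$$

Its rank is at most $\min(p,d^{r+1})$, and (11) gives $\|F\|_F=\|g_{2r+1}\|_{L^2}$. The sum in the statement equals $\operatorname{Tr}[F^\top(H\otimes E^{\otimes r})]$. Its absolute value is at most $\|H\|\|E\|^r\|F\|_*$, and $\|F\|_*\le\sqrt{\operatorname{rank}F}\,\|F\|_F$. ∎

### A.2 The scalar problem

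For odd $\phi\in L^2(u)$ let $\hat\phi_k(n)=\mathbb E[\phi(\sqrt{s_k}G)h_n(G)]$. Then

$$\sqrt{\rho_k}\,\hat\phi_k(2r+1)=\mathbb E[\phi\,\psi_{k,r}],\qquad \psi_{k,0}=\psi_k.$$

Define the linear part and the non-linear energy of $\phi$ by

$$z(\phi)=\mathbb E[\phi\,\psi]\in\mathbb R^K,\qquad N(\phi)=\sum_k\rho_k\sum_{r\ge1}\hat\phi_k(2r+1)^2=\mathbb E\phi^2-\|z(\phi)\|^2.$$

The functions $\psi_{k,r}$ are odd. They are linearly independent, because polynomial multiples of Gaussian densities with distinct variances are. So $\Gamma_m\succ0$.

Among the $\phi$ with $z(\phi)=z$, the smallest value of $\mathbb E\phi^2$ is $z^\top\Gamma^{-1}z$. It is attained at $\phi=\psi^\top\Gamma^{-1}z$. Since $N\ge0$, it follows that $\Gamma\preceq I$. For $\kappa\ge1$ we obtain

$$\min_\phi\Big\{\|z(\phi)-y\|^2+\frac{N(\phi)}\kappa\Big\}=\min_z\Big\{\|z-y\|^2+\frac{z^\top(\Gamma^{-1}-I)z}\kappa\Big\}=\mathcal E(\kappa).\tag{12}$$

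The minimizers are $z=\kappa\Gamma(I+(\kappa-1)\Gamma)^{-1}y$ and $\phi=\phi_\kappa$.

Two further facts will be used.

- We have $\|\kappa(I+(\kappa-1)\Gamma)^{-1}\|\le\|\Gamma^{-1}\|$. Also, each $u\pi_k(u)$ has bounded first and second derivatives. So the first two derivatives of $\phi_\kappa$, and $N(\phi_\kappa)$, are bounded uniformly in $\kappa\geq 1$.
- Since $\sum_k\pi_k=1$, the unit vector $(\sqrt{\rho_ks_k/\bar s})_k$ is an eigenvector of $\Gamma$ with eigenvalue $1$. The vectors $z(\phi_\kappa)$ and $y$ have the same component along it, so $\|z(\phi_\kappa)\|^2\ge b_\circ^2\bar s$.

### A.3 Lower bound

Let $f\in\mathcal F_p$. Rescaling the $\sigma_j$, we may take $\|w_j\|=1$. Put $d'=\min(p,d)$, and let $Q$ be an orthogonal projector of rank $d'$ whose range contains all the $w_j$. With $\sigma_j^{\rm odd}$ the odd part of $\sigma_j$, define

$$\phi(u)=\frac1{d'}\Big[\operatorname{Tr}(BQ)\,u+\sum_j(v_j^\top w_j)\,\sigma_j^{\rm odd}(u)\Big].$$

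This one function controls the error in every cluster and in every odd degree.

Fix $k$, write $\tilde x=\sqrt{s_k}X$, and decompose $f-t_k$ as in A.1. Apply Lemma A.1 with $H=E=I$ to the activations $\sigma_j(\sqrt{s_k}\,\cdot)$. For $r\ge1$, the component of degree $2r+1$ has squared norm at least

$$d'^2\,\hat\phi_k(2r+1)^2/\min(p,d^{r+1}).$$

The component of degree one is $D_kX$, where

$$D_k=\sqrt{s_k}\,(B-a_kI)+\sum_j\mathbb E[\sigma_j(\sqrt{s_k}G)G]\,v_jw_j^\top.$$

We have $\operatorname{Tr}(D_kQ)=d'\big(\hat\phi_k(1)-\sqrt{s_k}a_k\big)$. We also have $\operatorname{Tr}(D_k(I-Q))=(d-d')\sqrt{s_k}\,(b'-a_k)$, where $b'$ does not depend on $k$ and vanishes if $B=0$.

Now use $\|D_k\|_F^2=\|D_kQ\|_F^2+\|D_k(I-Q)\|_F^2$, and bound each term below by its squared trace divided by the rank of the projector. Summing over $k$ gives

$$\mathrm{exc}(f)\ge d'\|z(\phi)-y\|^2+(d-d')\sum_k\rho_ks_k(b'-a_k)^2+d'^2\sum_k\rho_k\sum_{r\ge1}\frac{\hat\phi_k(2r+1)^2}{\min(p,d^{r+1})}.\tag{13}$$

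The last term is at least $d'^2N(\phi)/p$. By (12), the right side of (13) is at least $d\,\mathcal E(p/d)$ if $p\ge d$. It is at least $p\,\mathcal E(1)+(d-p)\,\mathcal E(0)$ if $p\le d$. This proves the lower bound of Theorem 2.2.

### A.4 Upper bound

For $p\le d$, take orthonormal rows and the choice (7). The network applies $\phi_1$ to $p$ orthogonal coordinates and multiplies the others by $b_\circ$. Its excess is exactly $p\,\mathcal E(1)+(d-p)\,\mathcal E(0)$.

For $p>d$, consider $f=\kappa^{-1}W^\top\phi(W\tilde x)$ with $\phi$ odd and rows of unit norm. Put

$$T=WW^\top,\qquad c_r=\sum_k\rho_k\hat\phi_k(2r+1)^2,\qquad U=\sum_{i\ne j}T_{ij}^2,\qquad U_0=\frac{p(p-d)}d.$$

Since $\operatorname{Tr}T=p$ and $\operatorname{rank}T\le d$, we have $U\ge U_0$, with equality when $W^\top W=\kappa I$.

By (11), $\mathbb E\|f\|^2=\kappa^{-2}\sum_{i,j}\sum_rc_rT_{ij}^{2r+2}$. Moreover $\sum_k\rho_k\mathbb E_k[f^\top t_k]=d\,y^\top z(\phi)$ and $c_0=\|z(\phi)\|^2$. Therefore

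$$\mathrm{exc}(f)=d\,\|z(\phi)-y\|^2+\frac{d^2}pN(\phi)+\frac{d^2}{p^2}\,V(W),\tag{14}$$

where

$$V(W)=c_0(U-U_0)+\sum_{r\ge1}c_r\sum_{i\ne j}T_{ij}^{2r+2}.$$

**Lemma A.2.** *For $p>d$ and $m\ge1$ there is a matrix $W$ with rows of unit norm such that $W^\top W=\kappa I$ and $\sum_{i\ne j}T_{ij}^{2m+2}\le C_m\,p^2/d^{m+1}$.*

*Proof.* We use a random harmonic frame. Let $\mathcal S$ be a uniformly random subset of size $\lfloor d/2\rfloor$ of $\{1,\dots,\lfloor(p-1)/2\rfloor\}$. Give row $j$ the coordinates

$$\sqrt{2/d}\,\cos(2\pi j\ell/p),\qquad\sqrt{2/d}\,\sin(2\pi j\ell/p),\qquad\ell\in\mathcal S,$$

and one more coordinate $1/\sqrt d$ if $d$ is odd. The rows have unit norm, and the columns are orthogonal with squared norm $p/d$.

For $i\ne j$,

$$T_{ij}=\frac2d\sum_{\ell\in\mathcal S}\cos\frac{2\pi(i-j)\ell}p+O(1/d).$$

The sum of these cosines over all admissible $\ell$ lies in $[-1,0]$, so $\mathbb E\,T_{ij}=O(1/d)$. Hoeffding's inequality holds for sampling without replacement [26]. It gives $\mathbb P(|T_{ij}-\mathbb ET_{ij}|>t)\le2e^{-cdt^2}$, and hence $\mathbb E\,T_{ij}^{2m+2}\le C_md^{-m-1}$. Some choice of $\mathcal S$ does at least as well as the average. ∎

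Take $\phi=\phi_\kappa$ and the frame with $m=1$. Then $V(W)\le CN(\phi_\kappa)\,p^2/d^2$. Together with (12) and (14), this completes the proof of Theorem 2.2. ∎

### A.5 Proof of Theorem 2.3

Let $\zeta(\phi)=(\mathbb E[\phi\psi_{k,r}])_{k\le K,\,r<m}$. As in A.2,

$$\mathbb E\phi^2\ge\zeta(\phi)^\top\Gamma_m^{-1}\zeta(\phi),$$

with equality on the span of the $\psi_{k,r}$. Thus $\mathcal C_m$ is the minimum of $N(\phi)$ subject to $\zeta(\phi)=\bar y$. Let $\phi^{(m)}$ be the minimizer.

*Upper bound.* For $\phi^{(m)}$ we have $z=y$ and $c_1=\dots=c_{m-1}=0$. By (14) and Lemma A.2,

$$\mathrm{exc}_p\le\mathcal C_m\,\frac{d^2}p\Big(1+\frac{C_m\,p}{d^{m+1}}\Big).$$

*Lower bound.* Take any sequence of networks with $\mathrm{exc}(f)=O(d^2/p)$. By (13), the associated functions $\phi$ satisfy

$$\|z(\phi)-y\|^2=O(d/p),\qquad\hat\phi_k(2r+1)^2=O(d^{r+1}/p)\quad(1\le r<m).$$

Hence $\zeta(\phi)\to\bar y$, and so $N(\phi)\ge\mathcal C_m-o(1)$. Applying (13) again gives $\mathrm{exc}(f)\ge(\mathcal C_m-o(1))\,d^2/p$.

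*The constants.* The constraints grow with $m$, so $\mathcal C_m$ is nondecreasing. No $\phi$ has $z(\phi)=y$ and $N(\phi)=0$, since it would equal $a_ku$ almost everywhere for every $k$. This shows that $\mathcal C_1>0$. If $\mathcal C_m$ were bounded, a weak limit point of $\phi^{(m)}$ in $L^2(u)$ would be such a function. ∎

## Appendix B. Proof of Theorem 2.4

The activation is odd and the rows have unit norm. By (11), the loss equals a constant plus a positive multiple of

$$\sum_{i\ne j}\Phi(T_{ij}),\qquad\Phi(t)=\sum_{r\ge0}c_rt^{2r+2}.$$

The $c_r\ge0$ are defined as in A.4, from $\phi_\kappa$ if $p>d$ and from $\phi_1(u)-b_\circ u$ if $p\le d$. They are not all zero. The bounds on derivatives in A.2 give $\sum_r(2r+1)^2c_r\le C$, so $\Phi$ is of class $C^2$ on $[-1,1]$.

**Optimality conditions.** Put $\lambda_i=\sum_{j\ne i}T_{ij}\Phi'(T_{ij})\ge0$ and $\Lambda=\sum_i\lambda_i$. Let $\Omega$ be the symmetric matrix with $\Omega_{ij}=\Phi'(T_{ij})$ for $i\ne j$ and $\Omega_{ii}=-\lambda_i$.

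The gradient vanishes if and only if $\Omega W=0$. Moving each row along a great circle with velocity $\dot w_i\perp w_i$, the second-order condition reads

$$\sum_{i\ne j}\Phi''(T_{ij})\big(\dot w_i^\top w_j+w_i^\top\dot w_j\big)^2+2\sum_{i,j}\Omega_{ij}\,\dot w_i^\top\dot w_j\ge0.\tag{15}$$

**Degenerate cases.** Suppose that $\operatorname{rank}W<d$. Move a single row $i$ in a direction orthogonal to all the rows. Then (15) gives $\lambda_i\le0$, so $T_{ij}=0$ for all $j\ne i$. Hence $T=I$.

If $\operatorname{rank}W=d=p$, then $\Omega W=0$ gives $\Omega=0$, and again $T=I$. With A.4, this proves the theorem for $p\le d$. It also shows that $\operatorname{rank}W=d$ when $p>d$.

**The case $p>d$.** Let $Q$ be the orthogonal projector of $\mathbb R^p$ onto $\ker W^\top$, which has rank $p-d$. Let $Y$ be a $p\times d$ matrix with independent $\mathcal N(0,Q)$ columns, and denote its rows by $Y_i$. Take $\dot w_i=(I-w_iw_i^\top)Y_i$. Since $\mathbb E[Y_iY_j^\top]=Q_{ij}I$,

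$$\mathbb E\,\dot w_i^\top\dot w_j=Q_{ij}\,(d-2+T_{ij}^2),$$

$$\mathbb E\big(\dot w_i^\top w_j+w_i^\top\dot w_j\big)^2=(1-T_{ij}^2)\,\beta_{ij},\qquad\beta_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}T_{ij}.$$

We have $0\le\beta_{ij}\le4$ and $\beta_{ii}=0$. Since $QT=0$, we also have $\sum_{i,j}\beta_{ij}=2p(p-d)=2dU_0$.

We average (15) over $Y$ and bound its two terms.

For the first term, the inequality $t^{2r-2}(1-t^2)\le1/r$ gives

$$\Phi''(t)(1-t^2)\le2c_0+c_*t^2,\qquad c_*=4\sum_{r\ge1}(2r+1)c_r\le C.$$

So its mean is at most $4c_0dU_0+4c_*U$.

For the second term, $\Omega W=0$ implies $\Omega Q=\Omega$, so $\sum_{i,j}\Omega_{ij}Q_{ij}=\operatorname{Tr}\Omega=-\Lambda$. In addition,

$$\sum_{i,j}\Omega_{ij}Q_{ij}T_{ij}^2\le\sum_{i\ne j}|\Phi'(T_{ij})T_{ij}|=\Lambda.$$

So its mean is at most $-2(d-3)\Lambda$. Together these bounds give

$$(d-3)\,\Lambda\le2c_0dU_0+2c_*U.$$

Since $t\Phi'(t)\ge2\Phi(t)$, we have $\Lambda\ge2(V+c_0U_0)$, with $V=V(W)$ as in (14). Also $U\le U_0+V/c_0$. For $d\ge3$ it follows that

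$$\Big(d-3-\frac{c_*}{c_0}\Big)V\le(3c_0+c_*)\,U_0.$$

By A.2, $c_0$ is bounded above and below by positive constants. Also $U_0\le p^2/d$. Hence $V\le Cp^2/d^2$ when $d$ exceeds a constant. For smaller $d$ the same bound follows from $V\le p^2\Phi(1)$. Equations (12) and (14) conclude the proof. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Comparing two Gaussian measures

For $S\succ0$, let $J_S(f)=\mathbb E[f(X)X^\top]S^{-1}$ with $X\sim\mathcal N(0,S)$. This is the linear part of the best affine approximation of $f$. Let $N_S(f)$ be the squared $L^2$ distance from $f$ to the affine maps under the same law.

The next lemma says that a network can change its linear part from one Gaussian to another only by paying in non-linear energy.

**Lemma C.1.** *Let $\delta S\preceq S_*\preceq S$ with $0<\delta\le1$. Let $f$ be of the form (1), with units that are square integrable under $\mathcal N(0,S)$. Then*

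$$\|J_{S_*}(f)-J_S(f)\|_*\le\delta^{-3/4}\,\|S^{-1/2}\|\,\sqrt{p\,N_S(f)}.$$

*Proof.* The affine terms of $f$ affect neither side, so we discard them. Normalize the units so that $\bar w_j=S^{1/2}w_j$ has norm one. Put $E=I-S^{-1/2}S_*S^{-1/2}$, so that $0\preceq E\preceq(1-\delta)I$.

Under $\mathcal N(0,S_*)$, the variable $w_j^\top X$ has variance $1-\epsilon_j$, where $\epsilon_j=\bar w_j^\top E\bar w_j$.

Let $Z\sim\mathcal N(0,1-\epsilon)$ with $0\le\epsilon<1$. The generating function $\mathbb Ee^{tZ-t^2/2}=e^{-\epsilon t^2/2}$ and Gaussian integration by parts give

$$\frac{\mathbb E[Z\,h_{2r+1}(Z)]}{1-\epsilon}=\mathbb E\,h_{2r+1}'(Z)=\omega_r(-\epsilon)^r,\qquad\omega_r^2=\frac{(2r+1)!!}{2^r\,r!}.$$

Even degrees contribute zero. The density of $Z$ is bounded by a multiple of that of $G$, so Hermite series can be integrated term by term. Therefore

$$J_{S_*}(f)-J_S(f)=\sum_{r\ge1}(-1)^r\omega_r\sum_j\hat\sigma_j(2r+1)\,\epsilon_j^r\;v_jw_j^\top.$$

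Pair this identity with a matrix $H$ such that $\|H\|\le1$. Apply Lemma A.1 to $g(X)=f(S^{1/2}X)$, with the matrices $HS^{-1/2}$ and $E$. The pairing is at most

$$\|S^{-1/2}\|\sqrt p\,\sum_{r\ge1}\omega_r(1-\delta)^r\,\|g_{2r+1}\|_{L^2}.$$

Since $\sum_{r\ge0}\omega_r^2t^r=(1-t)^{-3/2}$, the Cauchy–Schwarz inequality bounds the last sum by $\delta^{-3/4}\sqrt{N_S(f)}$. Take the supremum over $H$. ∎

### C.2 Proof of (i)

We first remove the means. Put $\nu_k^2=\tilde\mu_k^\top S_k^{-1}\tilde\mu_k\le L^2/\Delta$, and define

$$S_k'=S_k-\frac{\tilde\mu_k\tilde\mu_k^\top}{2\nu_k^2},$$

with $S_k'=S_k$ if $\mu_k=0$. After whitening by $S_k$, the laws $\mathcal N(0,S_k')$ and $\mathcal N(\tilde\mu_k,S_k)$ differ in one coordinate only. There they are $\mathcal N(0,\frac12)$ and $\mathcal N(\nu_k,1)$. The ratio of their densities is thus at most $\sqrt2\,e^{\nu_k^2}\le C$.

Since $t_k$ is affine with linear part $A_k$, it follows that

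$$\big\|(J_{S_k'}(f)-A_k)\,S_k'^{1/2}\big\|_F^2+N_{S_k'}(f)\le\mathbb E_{\mathcal N(0,S_k')}\|f-t_k\|^2\le C\,\mathrm{exc}(f).\tag{16}$$

We now move from every cluster to the same Gaussian, with covariance $S_*=\frac\Delta2I$. We have $S_*\preceq\frac12S_k\preceq S_k'\preceq(L+1)I$. So Lemma C.1 applies with $S=S_k'$ and $\delta=\Delta/(2L+2)$. Combining it with (16) and with $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ gives

$$\|J_{S_*}(f)-A_k\|_*\le C\big(\sqrt p+\sqrt d\big)\sqrt{\mathrm{exc}(f)}\qquad\text{for every }k.$$

The matrix $J_{S_*}(f)$ does not depend on $k$. Hence $\|A_k-A_l\|_*^2\le C(p+d)\,\mathrm{exc}(f)$. Finally,

$$A_k-A_l=\Delta\sqrt{1-\Delta}\;S_l^{-1}(\Sigma_k-\Sigma_l)S_k^{-1},$$

so $\|A_k-A_l\|_*\ge c\,\|\Sigma_k-\Sigma_l\|_*$. ∎

### C.3 A statistic that separates the clusters

Let $H=K^{-2}\sum_{k<l}\chi_{kl}\operatorname{sign}(S_k-S_l)$, where the $\chi_{kl}$ are independent and uniform on $[-1,1]$. Then $\|H\|\le1$. Put $q_k=\operatorname{Tr}(HS_k)/d$.

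The difference $q_k-q_l$ is affine in $\chi_{kl}$, with slope at least $(1-\Delta)\eta/K^2$. By a union bound, we can fix $H$ so that $|q_k-q_l|\ge c$ for all $k\ne l$.

Diagonalize $H=\sum_i\theta_ie_ie_i^\top$ and define

$$q(\tilde x)=\frac{\tilde x^\top H\tilde x}d=\frac1d\sum_i\theta_i\,(e_i^\top\tilde x)^2.$$

In cluster $k$, the difference $q-q_k$ has mean $O(1/d)$. Its centered part is $1/d$ times a sum of $d$ independent centered variables with bounded sub-exponential norm. By Bernstein's inequality, all its moments satisfy $(\mathbb E_k|q-q_k|^n)^{1/n}\le C_nd^{-1/2}$. Moreover, $q_k$ is the node nearest to $q$ with probability at least $1-Ce^{-cd}$.

We also use the bound $\mathbb E_l\|t_k\|^4\le Cd^2$, which holds for all $k$ and $l$.

### C.4 Proof of (iii)

Order the clusters so that $q_1<\dots<q_K$, and let $\bar q_k=(q_k+q_{k+1})/2$. The map

$$t_1+\sum_{k<K}\mathbf 1\{q>\bar q_k\}\,(t_{k+1}-t_k)$$

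agrees with $t_l$ in cluster $l$, except with probability $Ce^{-cd}$. By the Cauchy–Schwarz inequality, its excess is at most $Ce^{-cd}$, with new constants.

A first hidden layer of $d$ squaring units and $d$ linear units gives linear access to $q$ and to $\tilde x$. By (10) and dominated convergence, each of the $K-1$ gated terms is an $L^2$ limit of combinations of $d+1$ ReLU units in a second layer. Another $d$ linear units carry $t_1$. The total is at most $(K+2)d+K$. ∎

### C.5 Proof of (ii)

By Hermite interpolation, there are polynomials $P_k(q)=\sum_{r\le R}\beta_{kr}q^r$, with $R=KM-1$, such that $P_k-\delta_{kl}$ vanishes to order $M$ at each $q_l$. The nodes are bounded and separated, so $|\beta_{kr}|\le C_M$. The moment bounds of C.3 show that $F=\sum_kP_k(q)\,t_k$ satisfies $\mathrm{exc}(F)\le C_Md^{1-M}$.

We approximate $F$ by sampling, as in [19]. Draw $i_1,\dots,i_R$ independently and uniformly from $\{1,\dots,d\}$, and put

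$$\hat F(\tilde x)=\sum_kt_k(\tilde x)\sum_{r\le R}\beta_{kr}\prod_{a=1}^r\theta_{i_a}(e_{i_a}^\top\tilde x)^2.$$

The mean of $\hat F$ over the indices is $F$. By Hölder's inequality, $\mathbb E_l\|\hat F\|^2\le C_Md$. So some average of $n_0$ draws has excess at most $C_M(d/n_0+d^{1-M})$.

Each coordinate of $\hat F$ is a polynomial of degree at most $2R+1$ in at most $R+K$ linear forms of $\tilde x$. Powers of linear forms span the polynomials. So each coordinate is a sum of at most $C_M'$ units, and the average lies in $\mathcal F_p$ whenever $p\ge C_M'\,d\,n_0$.

If $p\ge C_M'd$, take $n_0=\lfloor p/(C_M'd)\rfloor$ and note that $d^{1-M}\le d^2/p$. For $d\le p<C_M'd$, the zero network has excess $O(d)$, which suffices. ∎

## Appendix D. Proof of the corollaries

**Corollary 2.5.** Write $\vartheta=(b,W)$, and measure distances by $|b-b'|+\|W-W'\|$. The activation is Lipschitz and vanishes at zero. So on the constraint set every $f_\vartheta$ is $C$-Lipschitz, and

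$$\|f_\vartheta(\tilde x)-f_{\vartheta'}(\tilde x)\|\le C\operatorname{dist}(\vartheta,\vartheta')\,\|\tilde x\|.$$

Removing the means changes each residual $x-f_\vartheta(\tilde x)$ by $O(1)$ in norm. It therefore changes $\mathrm{mse}_{f_\vartheta}$ by $O(\sqrt d)$, and it does not change $\mathrm{mse}_{\rm lab}$. The networks of A.4 satisfy the constraints. By Theorem 2.2, the minimum of $\mathrm{exc}(f_\vartheta)/d$ over the constraint set is $\mathcal E(\kappa)+o(1)$.

Now condition on the labels of the training points, and let

$$Z_\vartheta=\Big(\sum_\nu\|x^\nu-f_\vartheta(\tilde x^\nu)\|^2\Big)^{1/2}.$$

This is a $C$-Lipschitz function of the underlying standard Gaussian variables. Hence

$$\mathbb P\big(|Z_\vartheta-(\mathbb EZ_\vartheta^2)^{1/2}|>t+C\big)\le2e^{-ct^2}.$$

The constraint set has a $(1/\alpha)$-net of size at most $(C\alpha)^{pd+1}$. Take a union bound over this net with $t=Cd\sqrt{\log\alpha}$. With probability tending to one, we also have $\sum_\nu\|\tilde x^\nu\|^2\le Cnd$, and the label frequencies are $\rho_k+o(1)$. On this event,

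$$\sup_\vartheta\Big|\frac{Z_\vartheta^2}{nd}-\frac{\mathrm{mse}_{f_\vartheta}}d\Big|\le C\sqrt{\frac{\log\alpha}\alpha}.$$

The penalty divided by $nd$ is at most $C/\alpha$. The claim follows. ∎

**Corollary 3.3(i).** If $B=0$, then $b'=0$ in (13). For $p\le d$, the second term of (13) is then

$$(d-p)\|y\|^2=(d-p)\big(\mathcal E(0)+b_\circ^2\bar s\big).$$

The resulting bound is attained by $W^\top\phi_1(W\tilde x)$ with orthonormal rows. For $p>d$, the network (7) has no skip connection. ∎

**Corollary 3.3(ii).** Put $\varrho(u)=\sigma(u)/u$. In cluster $k$, the linear part of $f_{b,W}$ has normalized trace

$$\tau_k=b+\frac1d\sum_j\|w_j\|^2\,\mathbb E\big[G^2\varrho(\sqrt{s_k}\,\|w_j\|G)\big].$$

This is a nonincreasing function of $s_k$, whereas $a_k$ increases with $s_k$. Under the probability weights $\rho_ks_k/\bar s$, Chebyshev's association inequality therefore gives $\operatorname{Cov}(\tau,a)\le0$. Keeping only the linear part of the error, we obtain

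$$\mathrm{exc}(f_{b,W})\ge d\sum_k\rho_ks_k(\tau_k-a_k)^2\ge d\,\bar s\operatorname{Var}(\tau-a)\ge d\,\bar s\operatorname{Var}(a)=d\,\mathcal E(0).\qquad∎$$
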